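# Rotation-Invariant Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimension-free guarantees for stochastic optimization have two classical sources: uniform convergence for generalized linear objectives, and online algorithms. We prove a converse to each. We consider any class of Lipschitz losses on the Euclidean unit ball that is closed under orthogonal transformations. The losses need not be convex, learning rules may randomize, and computation is not restricted. For such classes, dimension-free uniform convergence holds if and only if the losses are uniformly approximable by functions of the norm and boundedly many linear forms. Dimension-free stochastic optimization is possible if and only if dimension-free online optimization is possible, and both are equivalent to a weak form of Jensen's inequality. One algorithm, which does not know the class, succeeds whenever any rule does. At fixed accuracy, the number of online rounds needed is at most exponential in the sample complexity, and this is tight. Finally, we exhibit solvable invariant problems on which empirical minimization fails with every deterministic, data-independent regularizer.

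## 1 Introduction

Let $W$ be the unit ball of $\mathbb R^d$ and let $\mathcal F$ be a class of Lipschitz functions on $W$. We are given independent losses $f_1,\dots,f_n$ from an unknown distribution on $\mathcal F$, and wish to solve

$$\min_{w\in W}F(w),\qquad F(w)=\mathbb E[f(w)]. \tag{1}$$

Our question is when this can be done with a sample size that does not grow with $d$.

There are two classical answers. If the losses are generalized linear, $f(w)=g(\langle w,x\rangle)$, then the empirical average $\hat F=\frac1n\sum_t f_t$ converges uniformly to $F$. If the losses are convex, one can run online gradient descent [2] and apply an online-to-batch conversion [3]. Shalev-Shwartz, Srebro and Sridharan [1] showed that the second answer is not an instance of the first. Their example is the convex loss $\|w*\theta\|$, which keeps the coordinates of $w$ in a random set $\theta$ and erases the others. In dimension $2^n$ it defeats both uniform convergence and empirical minimization. They also showed that regularization repairs empirical minimization.

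These are sufficient conditions, and it is natural to ask what they miss. Can uniform convergence hold for losses that are far from generalized linear? Can a problem be solvable when no online algorithm works? How much of convexity is needed, and does regularization always suffice?

Later work has greatly sharpened the convex counterexample [4, 5, 6]. Dimension-free results for nonconvex losses are available under structural assumptions such as local quasi-convexity of minibatch averages [11] or a generalized linear form [12]. Characterizations are scarcer. The equivalence of learnability and uniform convergence [7] concerns supervised learning. Areces and Duchi [10] characterize solvable convex problems in a fixed finite dimension. In general, a problem is solvable exactly when some stable rule asymptotically minimizes $\hat F$ [8], but this does not tell us which losses admit such a rule. With no assumptions at all, solvability can be independent of the axioms of set theory [9], and thresholds separate it from online learnability [13].

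The hypotheses of the positive results in [1] share a feature: convexity, strong convexity, the Lipschitz condition and the bound on the features make no reference to a coordinate system. We keep the Lipschitz condition and this feature, and assume nothing else. That is, we require that $f\circ U\in\mathcal F$ whenever $f\in\mathcal F$ and $U$ is orthogonal. Neither the individual losses nor their distribution need be symmetric. Under this assumption we answer all of the questions above.

We first show that *uniform convergence forces generalized linear structure*. If $n$ samples give uniform convergence to accuracy $\epsilon$, then every loss is within $O(\epsilon)$ of a function of $\|w\|$ and $O(2^n/\epsilon^2)$ linear forms.

Our main result concerns solvability. We define a geometric quantity $\Gamma_k$, which measures the failure of a weak Jensen inequality for averages over $k$ orthogonal directions. For all $n$ and $k$, the minimax sub-optimality and the minimax average regret satisfy

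$$\Gamma_k-6k^{-1/(2n+2)}\;\le\;\mathrm{Risk}_n\;\le\;\mathrm{Reg}_n\;\le\;\Gamma_k+C\Big(\frac{k\log(en)}{n}\Big)^{1/4}. \tag{2}$$

The error terms depend on neither the dimension nor the class. Hence *every solvable family of invariant problems is solvable online*. Since $\Gamma_k$ has coefficient one on both sides, (2) also gives the exact limiting error of a family that is not solvable. We then show that the exponential gap between the two error terms is unavoidable, and that deterministic regularization does not reach all solvable problems.

Several ingredients are borrowed. The hidden coordinate in our lower bounds comes from [1]; we replace erasing coordinates by reflecting or randomly rotating them. Turning a bounded number of updates into a finite set of experts is due to Ben-David, Pál and Shalev-Shwartz [14]. Our potential arguments are energy increments, as in weak regularity lemmas [15]. Rotation invariance of *algorithms* is a known source of lower bounds [16]. Here the invariance belongs to the problem, and the lower bounds on risk and regret apply to all algorithms.

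## 2 Setup and Background

An *invariant problem* is a nonempty set $\mathcal F$ of 1-Lipschitz functions on the unit ball $W\subset\mathbb R^d$, closed in the uniform norm, such that $f\circ U\in\mathcal F$ for all $f\in\mathcal F$ and $U\in O(d)$. We normalize $f(0)=0$. This affects neither sub-optimality nor regret, and it gives $|f|\le1$. We write $P_V$ for the orthogonal projection onto a subspace $V$, and $C$ for absolute constants. Distributions and rules are Borel, and ties between minimizers are broken by a fixed Borel selection.

A *rule* maps a sample $f_1,\dots,f_n$, possibly at random, to a point $\tilde w\in W$. An *online algorithm* maps $f_1,\dots,f_{t-1}$ to a distribution $p_t$ on $W$. Both see the losses in full. With $D$ ranging over distributions on $\mathcal F$, put

$$\mathrm{UC}_n=\sup_D\ \mathbb E\sup_{w\in W}|\hat F(w)-F(w)|,\qquad 
\mathrm{Risk}_n=\inf_{\text{rules}}\ \sup_D\ \Big(\mathbb E F(\tilde w)-\min_W F\Big),$$

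$$\mathrm{Reg}_n=\inf_{\text{algorithms}}\ \sup_{f_1,\dots,f_n\in\mathcal F}\Big(\frac1n\sum_t\mathbb E_{w\sim p_t}f_t(w)-\min_{w\in W}\frac1n\sum_t f_t(w)\Big).$$

Empirical minimization gives $\mathrm{Risk}_n\le2\,\mathrm{UC}_n$. Drawing $\tilde w$ from $p_t$ for a uniformly random $t$ gives $\mathrm{Risk}_n\le\mathrm{Reg}_n$, because $p_t$ is independent of $f_t$ and $\mathbb E\min\hat F\le\min F$.

In a fixed dimension all three quantities tend to zero. We therefore consider a *family* of invariant problems of arbitrary dimensions, whose members need not be related to each other. Each quantity defined for a problem is defined for a family by taking the supremum over its members. A family *has uniform convergence*, is *solvable*, or is *solvable online* if $\mathrm{UC}_n$, $\mathrm{Risk}_n$, or $\mathrm{Reg}_n$, respectively, tends to zero. Since the losses are bounded, defining solvability in probability, as in [1], would make no difference.

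We use two groups of known results.

**Theorem 1.** [17, Theorem 2.2] *Given $N$ experts with losses in $[-1,1]$ and a horizon $n$, the exponential weights algorithm has average expected loss at most that of the best expert plus $\sqrt{2\log N/n}$.*

For bounded $A\subset\mathbb R^n$ let $\mathrm{Rad}(A)=\mathbb E\sup_{a\in A}\frac1n\sum_t\sigma_ta_t$. Here and below the $\sigma$'s are independent uniform signs.

**Theorem 2.**

(a) (Symmetrization [20].) $\mathrm{UC}_n\le4\sup_{f_1,\dots,f_n\in\mathcal F}\mathrm{Rad}\{(f_t(w))_{t\le n}:w\in W\}$.

(b) (Contraction [18].) *If $h_t$ and $\phi_t$ are continuous real- and vector-valued functions on a compact metric space, and $|h_t(x)-h_t(x')|\le\|\phi_t(x)-\phi_t(x')\|$ for all $x,x'$, then*
$$\mathbb E\sup_x\sum_t\sigma_th_t(x)\le\sqrt2\,\mathbb E\sup_x\sum_{t,l}\sigma_{tl}\phi_t(x)_l .$$

(c) (Matrix series [19, Theorem 4.1.1].) *If $A_1,\dots,A_n$ are $d\times d$ matrices of operator norm at most one, then $\mathbb E\|\sum_t\sigma_tA_t\|_{\rm op}\le\sqrt{2n\log(2d)}$.*

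(d) (Unions, by bounded differences [20].) *If $A_1,\dots,A_K\subset[-1,1]^n$, then $\mathrm{Rad}(\bigcup_lA_l)\le\max_l\mathrm{Rad}(A_l)+\sqrt{2\log K/n}$.*

In (a) the usual factor 2 is doubled to remove absolute values, which is valid because the set contains the zero vector. We also use the volumetric fact that a subset of the unit ball of an $m$-dimensional normed space contains an $\eta$-net of size at most $(1+2/\eta)^m$.

## 3 Uniform Convergence Requires Generalized Linear Structure

For a loss $f$ and a subspace $V$, define

$$\mathrm{osc}(f,V)=\max\{f(w)-f(w'):\ w,w'\in W,\ P_Vw=P_Vw',\ \|w\|=\|w'\|\},$$

$$\Omega_k=\sup_{f\in\mathcal F}\ \inf_{\dim V\le k}\mathrm{osc}(f,V).$$

We have $\mathrm{osc}(f,V)\le2\epsilon$ exactly when $f$ is uniformly within $\epsilon$ of a function of the form

$$g(P_Vw,\|w\|). \tag{3}$$

This extends the generalized linear form of [1], with a radial regularizer, by allowing several linear forms and an arbitrary link. Both $g$ and $V$ may depend on $f$. We call a family *nearly generalized linear* if $\Omega_k\to0$.

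**Theorem 3.** *For every invariant problem and all positive integers $n,k,L$,*

$$\Omega_{2^{n+1}L}\le4\,\mathrm{UC}_n+\frac8{\sqrt L},\qquad \mathrm{UC}_n\le4\,\Omega_k+C\Big(\frac kn\Big)^{1/4}. \tag{4}$$

*In particular, a family of invariant problems has uniform convergence if and only if it is nearly generalized linear.*

*Proof.* Let $m=2^n$ and $0<\gamma<\Omega_{2mL}$. Choose $f\in\mathcal F$ with $\mathrm{osc}(f,V)\ge\gamma$ whenever $\dim V\le2mL$. Call $(w,w')\in W^2$ a *witness* for $V$ if

$$P_Vw=P_Vw',\qquad\|w\|=\|w'\|,\qquad f(w)-f(w')\ge\gamma .$$

Let $e(V)\in[0,1]$ be the minimum of $\|P_Vw\|^2$ over witnesses, which is attained by compactness. A witness for $V$ is a witness for every subspace of $V$, so $e$ is nondecreasing under inclusion.

Start from $V_0=\{0\}$. For $j=1,\dots,mL$, let $(w_j,w_j')$ attain $e(V_{j-1})$ and put $V_j=V_{j-1}+\mathrm{span}(w_j,w'_j)$. There is an $i\le m(L-1)$ with $e(V_{i+m})-e(V_i)\le1/L$. Let $I=\{i+1,\dots,i+m\}$. For $j\in I$, the pair $(w_j,w'_j)$ is also a witness for $V_i$, and so

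$$\|P_{V_{j-1}}w_j-P_{V_i}w_j\|^2=e(V_{j-1})-\|P_{V_i}w_j\|^2\le e(V_{i+m})-e(V_i)\le\frac1L. \tag{5}$$

The unit vector $z_j=(w_j-w'_j)/\|w_j-w_j'\|$ lies in $V_j$ and is orthogonal to $V_{j-1}$. Thus the $z_j$ are orthonormal. Since $\|w_j\|=\|w_j'\|$, reflection in $z_j^\perp$ sends $w_j$ to $w_j'$. For $\theta\subset I$ define the orthogonal map

$$U_\theta=\mathrm{Id}-2\sum_{l\in\theta}z_lz_l^\top .$$

For $j\in I$ we have $\langle w_j,z_l\rangle=0$ when $l>j$, and (5) gives $\sum_{i<l<j}\langle w_j,z_l\rangle^2\le1/L$. Therefore $U_\theta w_j$ is within $2/\sqrt L$ of $w_j$ if $j\notin\theta$, and within $2/\sqrt L$ of $w'_j$ if $j\in\theta$.

Take the random loss $f\circ U_\theta$, with $\theta$ a uniformly random subset of $I$. With probability $1-(1-2^{-n})^m\ge1/2$, some $j\in I$ belongs to none of the $n$ sampled sets. For that $j$,

$$\hat F(w_j)\ge f(w_j)-\frac2{\sqrt L},\qquad F(w_j)\le f(w_j)-\frac\gamma2+\frac2{\sqrt L}.$$

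Hence $\mathrm{UC}_n\ge\gamma/4-2/\sqrt L$, which proves the first inequality.

For the second, we may assume $\eta=(k/n)^{1/4}\le1$. Fix $f_1,\dots,f_n\in\mathcal F$ and extend them to $\mathbb R^d$ by composing with the projection onto $W$. Choose subspaces $E_t$ of dimension at most $k$ with $\mathrm{osc}(f_t,E_t)\le\Omega_k+\eta$. Choose unit vectors $y_t\perp E_t$, or $y_t=0$ if $E_t=\mathbb R^d$. Put

$$h_t(w)=f_t\Big(P_{E_t}w+\sqrt{\|w\|^2-\|P_{E_t}w\|^2+\eta^2}\;y_t\Big).$$

Then $|h_t-f_t|\le\Omega_k+2\eta$ on $W$. Let $\phi_t(w)$ consist of $\|w\|$ and the coordinates of $P_{E_t}w$ in an orthonormal basis of $E_t$. The square root is at least $\eta$, so $|h_t(w)-h_t(w')|\le(3/\eta)\|\phi_t(w)-\phi_t(w')\|$. By Cauchy–Schwarz,

$$\mathbb E\sup_{w\in W}\sum_{t,l}\sigma_{tl}\phi_t(w)_l\le\sqrt{nk}+\sqrt n.$$

Theorem 2(a,b) now gives

$$\mathrm{UC}_n\le4\Big(\Omega_k+2\eta+\frac{3\sqrt2(\sqrt k+1)}{\eta\sqrt n}\Big)\le4\,\Omega_k+C\eta.\qquad\square$$

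The exponential number of linear forms is necessary. For even $d$, consider the losses $\frac12\|Pw\|^2$ with $P$ an orthogonal projection of rank $d/2$. Theorem 2(a,c) gives $\mathrm{UC}_n\le C\sqrt{\log d/n}$. But if $\dim V<d/2$, then $V^\perp$ contains a unit vector in the range of $P$ and another in its kernel. So $\Omega_k=1/2$ for all $k<d/2$.

## 4 Solvability Requires a Weak Jensen Inequality

Solvable problems need not have uniform convergence [1], so they call for a weaker structure. Let $\Delta=\{(a,b):a^2+b^2\le1,\ b\ge0\}$. For a unit vector $u$ and $(a,b)\in\Delta$, put

$$\bar f(u;a,b)=\mathbb E\,f(au+b\xi),\qquad \xi\text{ uniform on the unit sphere of }u^\perp .$$

This is the loss of a multiple of $u$ perturbed by isotropic noise. We compare it with the loss of $k$ points that share their component along $u$ and are otherwise orthogonal.

**Definition.** For $1\le k<d$, the *Jensen gap* of $\mathcal F$ is

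$$\Gamma_k=\sup\Big\{\min_{(a,b)\in\Delta}\bar G(u;a,b)-\frac1k\sum_{j=1}^kG(ru+sz_j)\Big\}. \tag{6}$$

The supremum is over finite convex combinations $G$ of members of $\mathcal F$, orthonormal vectors $u,z_1,\dots,z_k$, and $(r,s)\in\Delta$. For $k\ge d$ we set $\Gamma_k=0$.

Averaging over uniformly random $z_1,\dots,z_k$ shows that $\Gamma_k\ge0$. An average over $k+1$ points is the mean of its leave-one-out averages, so $\Gamma_{k+1}\le\Gamma_k$.

If the losses are convex, the choice $(a,b)=(r,0)$ and Jensen's inequality give

$$G(ru)\le G\Big(ru+\frac sk\sum_jz_j\Big)+\frac1{\sqrt k}\le\frac1k\sum_jG(ru+sz_j)+\frac1{\sqrt k},$$

so $\Gamma_k\le1/\sqrt k$. The condition $\Gamma_k\to0$ asks for much less than convexity. It concerns only averages over many orthogonal directions, and it allows their center to be rescaled and perturbed by noise. This much turns out to be necessary.

**Theorem 4.** *For every invariant problem and all positive integers $n,k$,*

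$$\mathrm{Risk}_n\ge\Gamma_k-6k^{-1/(2n+2)}.$$

*Proof.* We may assume $k<d$. Let $\gamma<\Gamma_k$, and choose $G,u,z_1,\dots,z_k,r,s$ for which the expression in (6) is at least $\gamma$. Write $\mu=\min_\Delta\bar G(u;a,b)$. Average $G$ over the orthogonal maps that permute the $z_j$ cyclically and fix their orthogonal complement. This does not change $\bar G(u;\cdot,\cdot)$, so we may assume

$$G(ru+sz_j)\le\mu-\gamma\qquad\text{for every }j. \tag{7}$$

Write $G=\mathbb E_{g\sim\pi}\,g$ for a distribution $\pi$ on $\mathcal F$, and let $p=k^{-1/(n+1)}$.

*The distributions.* For $J\in\{1,\dots,k\}$ define $D_J$ as follows. Draw a set $\theta\subset\{1,\dots,k\}$ that contains $J$ and contains each other index independently with probability $p$. Draw $U$ from the Haar measure on the group of orthogonal maps fixing $u$ and every $z_j$ with $j\in\theta$. Independently draw $g\sim\pi$, and output $g\circ U\in\mathcal F$. The population objective is $F_J(w)=\mathbb E\,G(Uw)$. Since $U$ always fixes $ru+sz_J$, (7) gives

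$$\min_WF_J\le\mu-\gamma. \tag{8}$$

*A good point must correlate with $z_J$.* Fix $w=au+y\in W$ with $y\perp u$, and put $b=\|y\|$. Let $y'=b\xi$, with $\xi$ uniform on the unit sphere of $u^\perp$ and independent of $\theta$. Let $P_\theta$ project onto $\mathrm{span}\{z_j:j\in\theta\}$. Given $\theta$, let $\zeta$ be an independent uniform unit vector orthogonal to this span and to $u$, or $\zeta=0$ if there is no such vector. Conditionally on $\theta$, the vectors

$$Y=P_\theta y+\|y-P_\theta y\|\,\zeta,\qquad Y'=P_\theta y'+\|y'-P_\theta y'\|\,\zeta$$

have the laws of $Uy$ and $b\xi$, respectively. The two coefficients of $\zeta$ lie in $[b-\|P_\theta y\|,b]$ and $[b-\|P_\theta y'\|,b]$. Hence

$$\|Y-Y'\|\le2\|P_\theta y\|+2\|P_\theta y'\|.$$

Moreover,

$$\mathbb E\|P_\theta y\|^2\le\langle w,z_J\rangle^2+p,\qquad\mathbb E\|P_\theta y'\|^2\le\frac{\mathbb E|\theta|}{d-1}\le\frac1k+p\le2p .$$

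Since $G$ is 1-Lipschitz and $\mathbb E\,G(au+Y')=\bar G(u;a,b)\ge\mu$, we obtain

$$F_J(w)\ge\mu-2\sqrt{\langle w,z_J\rangle^2+p}-2\sqrt{2p}\qquad\text{for all }w\in W. \tag{9}$$

*No rule finds $z_J$.* Draw $J$ uniformly, and reveal to the rule the sets $\theta_1,\dots,\theta_n$ along with the losses. Given these sets, the losses are independent of $J$. The likelihood of the sets is the same for all $J$ in $A=\bigcap_t\theta_t$ and is zero for other $J$. So the posterior of $J$ is uniform on $A$. Also, $|A|-1$ is binomial with parameters $k-1$ and $p^n$. As $\sum_j\langle\tilde w,z_j\rangle^2\le1$,

$$\mathbb E\langle\tilde w,z_J\rangle^2\le\mathbb E\frac1{|A|}=\frac{1-(1-p^n)^k}{kp^n}\le\frac1{kp^n}=p .$$

By (8), (9) and concavity of the square root, the expected sub-optimality averaged over $J$ is at least $\gamma-4\sqrt{2p}\ge\gamma-6\sqrt p$. It is therefore at least this large for some $J$. Let $\gamma$ increase to $\Gamma_k$. $\square$

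## 5 One Online Algorithm for All Solvable Invariant Problems

We now show that the Jensen gap is the only obstruction, even when the losses are chosen by an adversary. Suppose we hold a guess $u$ for the direction of a comparator $w$. For each loss we find the $k$ best orthogonal directions in which to leave the line through $u$. If $w$ has a substantial component in their span, the guess can be improved, and this can happen only boundedly often. Otherwise $w$ is essentially no better than any of the $k$ points we found, and (6) lets us replace those points by a noisy multiple of $u$.

**Theorem 5.** *For every $d$ and $n$ there is an online algorithm, depending on nothing else, with the following property. For every invariant problem $\mathcal F$ in dimension $d$, every $k\ge1$, and all $f_1,\dots,f_n\in\mathcal F$, its average regret is at most*

$$\Gamma_k+C\Big(\frac{k\log(en)}n\Big)^{1/4}.$$

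*Proof.* First fix $k$, and let $\epsilon=(k\log(en)/n)^{1/4}$. The claim is trivial if $\epsilon>1$, so assume $\epsilon\le1$. Put $M=\lfloor4/(3\epsilon^2)\rfloor+1$. Without using $\mathcal F$, we construct at most

$$N=\Big(n\,(3/\epsilon)^4\,(5/\epsilon)^{k+1}\Big)^M \tag{10}$$

experts, each an online algorithm. We show that for every sequence in $\mathcal F$ and every $w\in W$, one of them has average expected loss at most

$$\frac1n\sum_tf_t(w)+\Gamma_k+4\epsilon+\frac{2M}n. \tag{11}$$

If $d\le k+1$, the points of an $\epsilon$-net of $W$ will do. So assume $d\ge k+2$.

*The experts.* Let $\Delta_\epsilon=\Delta\cap(\epsilon\mathbb Z)^2$. It has at most $(3/\epsilon)^2$ points, and rounding both coordinates toward zero maps $\Delta$ into it. Let $\mathcal N$ be an $(\epsilon/2)$-net of the unit sphere of $\mathbb R^{k+1}$ with at most $(5/\epsilon)^{k+1}$ points.

Given a loss $f$, a unit vector $u$ and $(r,s)\in\Delta$, define the *greedy frame* $z_1,\dots,z_k$ by

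$$z_j\in\operatorname{argmin}\{f(ru+sz):\ \|z\|=1,\ z\perp u,z_1,\dots,z_{j-1}\}. \tag{12}$$

An expert is specified by a partition of the $n$ rounds into at most $M$ consecutive phases, together with three labels for each phase: $(r,s)\in\Delta_\epsilon$, $(a,b)\in\Delta_\epsilon$ and $(c_0,\dots,c_k)\in\mathcal N$. The expert maintains a unit vector $u$, initially $e_1$. Throughout a phase it plays the distribution of $au+b\xi$. After the last round $t$ of the phase, it computes the greedy frame of $(f_t,u,r,s)$ and replaces $u$ by

$$u'=c_0u+\sum_{j=1}^kc_jz_j .$$

The number of experts is bounded by (10).

*Choosing the phases.* Fix the sequence and $w$. At the start of a phase write $w=r_0u+y$ with $y\perp u$, and put $s_0=\|y\|$. Let $(r,s)$ be the rounding of $(r_0,s_0)$. For each round $t$ of the phase, let $z^t_1,\dots,z^t_k$ be the greedy frame of $(f_t,u,r,s)$, and let $E_t$ be its span. Call the round *informative* if $\|P_{E_t}w\|>\epsilon$. End the phase at its first informative round, or at round $n$ if there is none.

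At an informative round, the projection $x$ of $w$ onto $\mathrm{span}(u)+E_t$ satisfies $\|x\|^2>r_0^2+\epsilon^2$. Choose $c\in\mathcal N$ so that $u'$ is within $\epsilon/2$ of $x/\|x\|$. Then $\langle w,u'\rangle=\langle x,u'\rangle\ge\|x\|(1-\epsilon^2/8)$, and so

$$\langle w,u'\rangle^2\ge\|x\|^2-\frac{\epsilon^2}4\ge\langle w,u\rangle^2+\frac{3\epsilon^2}4 .$$

Thus there are at most $M-1$ informative rounds and at most $M$ phases. Each informative round contributes at most 2 to the total regret against $w$.

*The other rounds.* Let $T$ be the set of uninformative rounds of one phase, and suppose it is nonempty. For $t\in T$, the vector $y-P_{E_t}w$ is orthogonal to $u$ and $E_t$, and its norm $s'$ lies in $[s_0-\epsilon,s_0]$. Write it as $s'z$ with $z$ a unit vector orthogonal to $u$ and $E_t$. This is possible even if $s'=0$, because $d\ge k+2$. Then

$$w-(ru+sz)=(r_0-r)u+P_{E_t}w+(s'-s)z$$

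is a sum of three orthogonal vectors of norm at most $\epsilon$. The vector $z$ was eligible at every step of (12). Therefore

$$f_t(ru+sz_j^t)\le f_t(ru+sz)\le f_t(w)+2\epsilon\qquad\text{for all }j\le k. \tag{13}$$

The frames vary from round to round, but invariance lets us align them. Fix orthonormal $z_1,\dots,z_k\perp u$, and choose $U_t\in O(d)$ with $U_tu=u$ and $U_tz_j=z_j^t$. The function $G=\frac1{|T|}\sum_{t\in T}f_t\circ U_t$ is a convex combination of members of $\mathcal F$. Since $U_t$ fixes $u$, we have $\bar G(u;a,b)=\frac1{|T|}\sum_{t\in T}\bar f_t(u;a,b)$. By (6) and (13), some $(a,b)\in\Delta$ satisfies

$$\frac1{|T|}\sum_{t\in T}\bar f_t(u;a,b)\le\frac1{|T|}\sum_{t\in T}f_t(w)+2\epsilon+\Gamma_k .$$

Rounding $(a,b)$ into $\Delta_\epsilon$ costs at most another $2\epsilon$. We use the rounded pair as the remaining label of the phase, which does not affect the evolution of $u$. Summing over phases proves (11).

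*Aggregation.* Since $1/n\le\epsilon^4\le1$, we have $\log N\le C\epsilon^{-2}k\log(en)=C\epsilon^2n$ and $M/n\le C\epsilon^2$. By Theorem 1, exponential weights over these experts has average regret at most $\Gamma_k+C\epsilon$.

Finally, at most $n$ values of $k$ have $\epsilon\le1$. Applying Theorem 1 once more, to the algorithms built for these values, adds at most $\sqrt{2\log n/n}\le C\epsilon$ to each bound. $\square$

### The Characterization

Theorems 4 and 5 together give (2), and with it our main result.

**Theorem 6.** *For every family of invariant problems,*

$$\lim_{n\to\infty}\mathrm{Risk}_n=\lim_{n\to\infty}\mathrm{Reg}_n=\lim_{k\to\infty}\Gamma_k. \tag{14}$$

*In particular, the following are equivalent:*

1. *The family is solvable.*
2. *The family is solvable online.*
3. *$\Gamma_k\to0$.*
4. *The online-to-batch conversion of the algorithm of Theorem 5 solves the family.*

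*Moreover, for every $n\ge1$ and $\epsilon\in(0,1)$, we have $\mathrm{Reg}_N\le\mathrm{Risk}_n+2\epsilon$ for all $N\ge(2/\epsilon)^{Cn}$.*

*Proof.* Inequality (2) survives taking suprema over the family, and $\Gamma_k$ decreases to a limit $\Gamma_\infty$. Letting $k\to\infty$ on the left gives $\mathrm{Risk}_n\ge\Gamma_\infty$ for every $n$. Letting $n\to\infty$ and then $k\to\infty$ on the right gives $\limsup_n\mathrm{Reg}_n\le\Gamma_\infty$, and this bound is achieved by the algorithm of Theorem 5. For the last claim take $k=\lceil(6/\epsilon)^{2n+2}\rceil$. Theorem 4 gives $\Gamma_k\le\mathrm{Risk}_n+\epsilon$, and we apply Theorem 5 with horizon $N$. $\square$

The limit in (14) can be computed in examples. Fix $\kappa\in(0,1)$, and in every dimension consider

$$f(w)=\tfrac12\big(\|Pw\|-\|w\|\big),\qquad P\text{ an orthogonal projection of rank }\lfloor\kappa d\rfloor. \tag{15}$$

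Here $f\ge-1/2$ and $\mathbb E\|P\xi\|^2\le\kappa d/(d-1)$. The choice $(a,b)=(0,1)$ therefore gives $\Gamma_k\le\frac12\sqrt{\kappa(k+1)/k}$.

For a matching bound, take $d$ large, $u$ in the range of $P$, the $z_j$ in its kernel, and $(r,s)=(0,1)$. Then $f(z_j)=-1/2$, while $\bar f(u;a,b)\ge\frac12(\mathbb E\|P\xi\|-1)$ for all $(a,b)$. As $d\to\infty$ we have $\mathbb E\|P\xi\|\to\sqrt\kappa$. So the limiting error is exactly $\sqrt\kappa/2$, both from samples and online.

Each loss in (15) is the average of a convex loss and a radial loss. Convex losses form a solvable family, and so do radial losses. Since $\Gamma_k$ depends only on the convex hull of the class, their union is not solvable. This is why (6) must involve convex combinations of losses.

## 6 Solvable Online, but at an Exponential Price

Theorem 6 allows the online horizon to be exponential in the sample size. This can really happen, even when empirical minimization is all that the stochastic problem requires.

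**Theorem 7.** *For every $d\ge32$ there is an invariant problem in dimension $d$ such that*

$$\mathrm{Risk}_n\le2\,\mathrm{UC}_n\le C\sqrt{\frac{\log(nd)}n}\quad\text{for all }n,\qquad\mathrm{Reg}_n\ge\frac1{200}\quad\text{for all }n\le\frac d{32}.$$

*Proof.* Let $N=2^{\lfloor d/32\rfloor}$. We first find unit vectors $c_1,\dots,c_N$ such that:

(i) $\|c_i-c_j\|\ge1$ for $i\ne j$;

(ii) for every $U\in O(d)$, fewer than $96d$ ordered pairs $(i,j)$ with $i\neq j$ satisfy $\langle Uc_i,c_j\rangle\ge0.9$.

Draw the vectors independently and uniformly. A uniform unit vector has inner product at least $1/2$ with a fixed unit vector with probability at most $e^{-d/8}$ [21, Lemma 2.2]. So (i) fails with probability at most $N^2e^{-d/8}\le e^{-d/16}$.

Suppose (i) holds and (ii) fails for some $U$. Unit vectors with inner product at least $0.9$ are at distance less than $1/2$. Hence each index occurs in at most one pair as first entry and in at most one as second entry, and we can select $32d$ disjoint pairs. Take a fixed $0.4$-net of $O(d)$ in operator norm, of size at most $6^{d^2}$. Some $U'$ in the net has $\langle U'c_i,c_j\rangle\ge1/2$ for all the selected pairs. Disjoint pairs are independent, so this has probability at most

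$$6^{d^2}N^{64d}e^{-4d^2}\le e^{-d^2/5}.$$

The two failure probabilities sum to less than one, so the vectors exist.

Let $\psi(x)=\max(x-0.99,0)$. The problem consists of the losses

$$f_{I,U}(w)=-\max_{i\in I}\psi(\langle Uc_i,w\rangle), \tag{16}$$

where $I\subset\{1,\dots,N\}$ is a nonempty interval and $U\in O(d)$. Say that $w$ *activates* a unit vector $y$ if $\langle y,w\rangle>0.99$. This implies $\|y-w\|<0.15$. By (i), for each $U$ the point $w$ activates at most one of the vectors $Uc_i$.

*Online lower bound.* The adversary uses $U=\mathrm{Id}$ and maintains an interval, initially $\{1,\dots,N\}$. The losses associated with its two halves sum to at least $-0.01$ everywhere. So one half has expected loss at least $-0.005$ under $p_t$. The adversary plays that half and continues inside it. After $n\le d/32$ rounds some index $i$ remains, and $c_i$ had loss $-0.01$ in every round.

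*Uniform convergence.* Fix losses $f_t=f_{I_t,U_t}$ for $t\le n$. We cover the set of loss vectors $(f_t(w))_t$ by a few simple sets.

Suppose first that all the vectors $U_tc_i$ activated by $w$ have the same index $i$. If none is activated, take any $i$. Then $f_t(w)=-\psi(\beta_t\langle U_tc_i,w\rangle)$, where $\beta_t=\mathbf 1[i\in I_t]$. The $n$ intervals produce at most $2n+1$ patterns $\beta$. For each pattern, Theorem 2(b,c) gives

$$\mathrm{Rad}\big\{(-\psi(\beta_t\langle U_tc,w\rangle))_t:\ c,w\in W\big\}\le2\sqrt{\log(2d)/n}.$$

Otherwise $w$ activates $y=U_sc_i$ and $U_tc_j$ for some $i\ne j$. These vectors have inner product above $0.9$. By (ii), applied to $U_t^{-1}U_s$, there are at most $96dn^2$ possibilities for $y$. Fix one. For each $t$, at most one vector $U_tc_l$ is within $0.3$ of $y$, and no other can be activated by $w$. Let $y_t$ be this vector if it exists and $l\in I_t$, and let $y_t=0$ otherwise. Then $f_t(w)=-\psi(\langle y_t,w\rangle)$, where $y_t$ depends on $w$ only through $y$. By Theorem 2(b), these loss vectors have Rademacher average at most $\sqrt{2/n}$.

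We have used at most $2n+1+96dn^2$ sets. Theorem 2(d,a) completes the proof. $\square$

### Rotations vs Permutations

If we require invariance only under permutations and sign changes of the coordinates, the equivalence in Theorem 6 fails altogether. In dimension $4^N$, for $i=1,\dots,N$, let $O_i$ be the set of vectors with exactly $4^i$ nonzero coordinates, each equal to $\pm2^{-i}$. Vectors from different sets have inner product at most $1/2$. For intervals $I$, the losses

$$f_I(w)=-\max_{i\in I}\max_{c\in O_i}\psi(\langle c,w\rangle)$$

are invariant under signed permutations. Each $w$ activates vectors from at most one $O_i$. So on any sample the loss vectors lie on at most $2n+1$ segments starting at the origin, and $\mathrm{UC}_n\le C\sqrt{\log(2n)/n}$ in every dimension. Yet for $N=2^n$ the halving argument gives $\mathrm{Reg}_n\ge1/200$.

## 7 Solvable, but not by Deterministic Regularization

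For convex losses, Section 4 used the choice $(a,b)=(r,0)$, which discards the component of $w$ orthogonal to $u$. A penalty on the norm has a similar effect. In general, (6) may require replacing that component by noise. We show that no fixed penalty can substitute for this.

Let $\delta=d^{-1/4}$, and let $\mathcal G_d$ consist of the losses

$$f(w)=\tfrac13\big(\|Pw\|-\|w\|+\delta\|w-Qw\|\big), \tag{17}$$

where $P$ and $Q$ are orthogonal projections of rank at most $\sqrt d$.

**Theorem 8.** *The family $(\mathcal G_d)_{d\ge1}$ of invariant problems is solvable. However, for every $n$, every sufficiently large $d$, and every lower semicontinuous $R:W\to\mathbb R\cup\{+\infty\}$ that is not identically infinite, there is a distribution on $\mathcal G_d$ with the following property. With probability at least $1/2$, every minimizer $\hat w$ of $\hat F+R$ satisfies $F(\hat w)-\min_WF\ge1/7$.*

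*Proof.* We have $3f\ge-1$ and, for $d\ge2$, $3\bar f(u;0,1)\le-1+(\sqrt2+1)\delta$. Thus $\Gamma_k\le\delta\le k^{-1/4}$ when $k<d$, and Theorem 6 gives solvability.

Now fix $R$. Let $m=2^n$ and $L=\lfloor\sqrt d/m\rfloor$, and put

$$\rho(V)=\min_{w\in W}\big(3R(w)-\|w\|+\|P_Vw\|\big).$$

Start from $V_0=\{0\}$. For $j=1,\dots,mL$, let $w_j$ attain $\rho(V_{j-1})$ and put $V_j=V_{j-1}+\mathrm{span}(w_j)$. The sequence $\rho(V_j)$ is nondecreasing and increases by at most one in total. Choose $i\le m(L-1)$ with $\rho(V_{i+m})-\rho(V_i)\le1/L$.

Let $\theta$ be a uniformly random subset of $\{i+1,\dots,i+m\}$. Use the loss (17) with

$$P=P_\theta=P_{V_i}+\sum_{j\in\theta}(P_{V_j}-P_{V_{j-1}}),\qquad Q=P_{V_{i+m}}.$$

With probability at least $1/2$, some $j\in\{i+1,\dots,i+m\}$ belongs to no sampled set. Since $w_j\in V_j$, we then have $\|P_{\theta_t}w_j\|\le\|P_{V_{j-1}}w_j\|$ for all $t$, and $Qw_j=w_j$. Hence

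$$3(\hat F+R)(w_j)\le\rho(V_{j-1})\le\rho(V_i)+1/L .$$

Every $w$ satisfies $3(\hat F+R)(w)\ge\rho(V_i)+\delta\|w-Qw\|$. So every minimizer has $\|\hat w-Q\hat w\|\le1/(\delta L)$.

For fixed $w$ we have $\mathbb E\|P_\theta w\|\ge\|\mathbb EP_\theta w\|\ge\|Qw\|/2$. It follows that

$$3F(\hat w)\ge\tfrac12\|Q\hat w\|-\|\hat w\|\ge-\frac12-\frac1{\delta L}.$$

A unit vector orthogonal to $V_{i+m}$ has $3F=-1+\delta$. The sub-optimality is therefore at least $\frac13\big(\frac12-\delta-\frac1{\delta L}\big)$, which tends to $1/6$ as $d\to\infty$. $\square$

The penalty in Theorem 8 may be nonconvex, may encode constraints, and may depend on $n$ and $d$. The theorem does not cover penalties that are random or chosen after seeing the sample.

## 8 Summary

For families of Lipschitz problems on the Euclidean ball that are closed under orthogonal transformations, the dimension-free notions are related as follows:

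$$\begin{gathered}
\text{nearly generalized linear}\iff\text{uniform convergence}\\
\Downarrow\\
\text{solvable by empirical minimization with a fixed penalty}\\
\Downarrow\\
\text{solvable}\iff\text{solvable online}\iff\Gamma_k\to0 .
\end{gathered}$$

The first downward implication is strict by the convex example of [1], and the second by Theorem 8. The two equivalences show that the picture in [1] reflects a general structure. In this setting, uniform convergence must fail once the losses are far from generalized linear, and an online algorithm must exist whenever the problem is solvable.

Our results determine which families are solvable and the exact limiting error of those that are not. They do not give the optimal rate of each solvable family. For convex losses, for example, Theorem 5 is slower than the known $n^{-1/2}$. The algorithm is also not computationally efficient. It remains open whether some quantity finer than $\Gamma_k$ determines the sample complexity up to polynomial factors, and whether randomized penalties solve every solvable invariant family.
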